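# Limits of clique-based relaxations for the precedence constrained knapsack problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much of the precedence constrained knapsack problem (PCKP) can be captured by clique inequalities from its conflict graph. The most favourable instances are the *graphic* ones, in which every minimal cover is a pair. For these, we show that the clique relaxation attains the integer optimum whenever the item values are nonnegative. When there are both profits and costs, the relaxation can overstate profit relative to cost. The worst-case factor over graphic instances with at most $n$ items is $(1+o(1))\log_2 n$. For fixed $\varepsilon>0$, it remains $\Omega(\log n)$ after adding every valid inequality with at most $n^{1-\varepsilon}$ negative coefficients. Graphic instances can also have facets with coefficients $n^{\Omega(n)}$. Finally, if minimal covers have at most $K$ items, with $K\ge2$ fixed, then $O(n^{K-1})$ inequalities suffice for a linear program that is exact for all nonnegative values, and $n^{K-1-o(1)}$ can be necessary, even with additional variables.

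*Keywords:* Precedence constrained knapsack problem; Clique inequalities; Integrality gap; Extended formulations.

## 1 Introduction

An instance of the *precedence constrained knapsack problem* (PCKP) consists of a set $\mathcal N$ of $n$ items, positive integer weights $a_i$, a capacity $b$, and an acyclic set of arcs $\mathcal S$. An arc $(i,j)$ means that item $i$ *requires* item $j$. For item values $c$ of arbitrary sign, the problem is

$$
\begin{aligned}
\max\quad & \sum_{i\in\mathcal N}c_ix_i && &&(1)\\
\text{s.t.}\quad & \sum_{i\in\mathcal N}a_ix_i\le b && &&(2)\\
& x_i\le x_j && (i,j)\in\mathcal S &&(3)\\
& x_i\in\{0,1\} && i\in\mathcal N. &&(4)
\end{aligned}
$$

Let $P$ be its feasible set. Negative values arise naturally, for example in mining, where waste must be removed to reach ore.

Cover inequalities for $conv(P)$ and their lifting were studied by Boyd [5], Park and Park [17] and van de Leensel et al. [21]. Boland, Fricke, Froyland and Sotirov [3] instead use the *conflict graph* $CG$, in which two items are adjacent if they cannot be packed together. Each clique $\mathcal C$ gives the valid inequalities

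$$\sum_{j\in\mathcal C}x_j\le1,\tag{5}$$

$$\sum_{j\in\mathcal C}x_j\le x_i\quad\text{whenever every member of $\mathcal C$ requires $i$, directly or indirectly.}\tag{6}$$

They give necessary and sufficient conditions for maximal cliques to yield facets, report large reductions in the LP gap on two examples, and introduce $K$-minimal induced covers ($K$-MICs) as a generalization of cliques.

We ask how far this approach can go. Call an instance *graphic* if every minimal cover has two items. These are exactly the instances in which the conflict graph can replace constraint (2). Without precedence constraints, graphic instances correspond to threshold graphs, and clique and nonnegativity inequalities describe $conv(P)$ (Chvátal and Hammer [8], Wolsey [22]). With precedence constraints, (5) and (6) are biclique inequalities in the sense of Johnson and Padberg [15]. Sewell [19] reduced the question of when those suffice to the perfection of an associated graph. These results do not say which conflict graphs graphic instances have, or how much is lost when (5) and (6) do not suffice.

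For graphic instances we prove the following.

- The conflict graph is the complement of a chordal graph, and the clique relaxation is exact for all $c\ge0$ (Lemma 2, Theorem 2).
- For values of both signs, the worst-case profit-to-cost gap (Definition 2) lies between $\log_2n-\log_2\log_2n-O(1)$ and $\log_2n+1$ (Theorems 3 and 4).
- For fixed $\varepsilon>0$, all valid inequalities with at most $n^{1-\varepsilon}$ negative coefficients together improve this worst case by at most a constant factor (Theorem 5).
- Facets can have coefficients $n^{\Omega(n)}$, and the clique relaxation can have Chvátal rank $\Omega(n)$ (Theorem 6).

Once minimal covers of three items are allowed, $K$-MIC inequalities lifted on predecessors can leave a gap of $n^{1-o(1)}$, even for $c\ge0$ (Theorem 7). For minimal covers of at most $K$ items, with $K$ fixed, the optimal exponent for the size of a linear program that is exact for all $c\ge0$ is $K-1$ (Theorem 8).

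Section 2 proves the elimination lemma behind all our upper bounds. Section 3 treats graphic instances, and Section 4 treats larger covers. Section 5 works through a small example.

## 2 Notation and Properties of Minimal Covers

### 2.1 Summary of Notation

Our notation, listed in Table 1, largely follows [3]. Logarithms are to base 2, and $[N]=\{1,\dots,N\}$.

| Notation | Definition |
|---|---|
| $A_i$ | item $i$ and all items it requires, directly or indirectly |
| $D_i$ | $\{j: i\in A_j\}$; its members other than $i$ are the successors of $i$ |
| $A(B)$ | $\bigcup_{i\in B}A_i$ |
| $a(B)$, $H(B)$ | $\sum_{i\in B}a_i$ and $a(A(B))$, with $H_i=H(\{i\})$ |
| $\chi(B)$ | the characteristic vector of $B$ |
| $\kappa$ | the largest size of a minimal cover |
| $R$ | the *clique relaxation*: all $x\in[0,1]^n$ satisfying (2), (3), and (5), (6) for all cliques |
| $R_k$ | all $x$ satisfying every inequality $\pi x\le\pi_0$ valid for $P$ in which $\pi$ has at most $k$ negative entries |

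Table 1: Summary of Notation

Note that $conv(P)\subseteq R_k\subseteq R$ for all $k\ge1$.

A set $B$ is *closed* if $A(B)=B$. A closed set of weight at most $b$ is a *feasible packing*. A set $B$ is a *cover* if $H(B)>b$, and a *minimal cover* if, in addition, no proper subset is a cover. As in [3], we assume $H_i\le b$ for every item. The one exception is Section 2.2, whose inductions need instances that violate this assumption or have $b=0$.

**Definition 1.** *Let $\kappa$ be the largest size of a minimal cover, with $\kappa=0$ if there is no cover. An instance is **graphic** if $\kappa\le2$.*

Thus $\kappa\le K$ if and only if every cover contains a cover with at most $K$ items.

With values of both signs, the integer optimum can be zero while the LP optimum is positive, so their ratio is uninformative. We therefore scale only the profit part of the objective, as is usual for such objectives (see, e.g., [20]).

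**Definition 2.** *The **profit-to-cost gap** $\gamma(Q)$ of a compact set $Q\supseteq P$ is the infimum of all $\gamma\ge1$ such that*
$$\max_{x\in Q}\,(p-q)x\ \le\ \max_{z\in P}\,(\gamma p-q)z\qquad\text{for all vectors }p,q\ge0.$$

### 2.2 Properties of Instances with Small Minimal Covers

Let $v$ be an item without successors. *Deleting* $v$ does not increase $\kappa$. If $H_v\le b$, *contracting* $v$ gives the instance with items $\mathcal N\setminus A_v$, precedence sets $A_i\setminus A_v$, and capacity $b-H_v$. A set $B$ is a cover of the contraction if and only if $B\cup\{v\}$ is a cover of the original instance.

The following procedure selects an item whose contraction lowers the bound on $\kappa$.

**Procedure 1.** *Let $v_1$ be an item of largest weight. While $v_s$ has a successor, let $v_{s+1}$ be an item of largest weight in $D_{v_s}\setminus\{v_s\}$. Return the last item $v$ of this sequence.*

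**Lemma 1.** *Suppose $\kappa\le K$ with $K\ge2$, and let $v$ be returned by Procedure 1. If $H_v\le b$, then every minimal cover of the contraction by $v$ has at most $K-1$ items.*

*Proof.* Let $B$ be a cover of the contraction. Choose an inclusion-minimal closed set $I$ of the original instance with $A_v\subseteq I\subseteq A(B)\cup A_v$ and $a(I)>b$. Let $C$ consist of the items of $I\setminus\{v\}$ that have no successor in $I$. Then $C\cap A_v=\emptyset$ and $I=A(C)\cup A_v$. By minimality,
$$a(I)-a_j\le b\qquad\text{for all }j\in C.\tag{7}$$
Each $j\in C$ lies in $A_i$ for some $i\in B$. Choosing one such $i$ for each $j$ gives a subset of $B$ that is a cover of the contraction. It therefore suffices to show that $|C|\le K-1$.

Suppose $|C|\ge K$. The cover $C\cup\{v\}$ contains a cover $C'$ with at most $K$ items. By (7), $C'$ contains every $j\in C$. Hence $C'=C$, so $H(C)>b$. Using (7) again,
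$$a(A_v\setminus A(C))=a(I)-H(C)<a(I)-b\le a_j\qquad\text{for all }j\in C.\tag{8}$$

Since $v$ has no successors, $v\notin A(C)$. Let $s$ be the least index with $v_s\notin A(C)$. As $v_s\in A_v$, (8) gives $a_{v_s}<a_j$ for all $j\in C$. If $s=1$, this contradicts the choice of $v_1$. If $s>1$, then $v_{s-1}\in A_j$ for some $j\in C$, and $j\ne v_{s-1}$ because $C\cap A_v=\emptyset$. So $j$ is a successor of $v_{s-1}$ that is heavier than $v_s$, again a contradiction. □

**Theorem 1.** *Let $K\ge1$. An instance with $n\ge1$ items and $\kappa\le K$ has at most $n^{K-1}$ maximal feasible packings. For fixed $K$, one can decide in polynomial time whether $\kappa\le K$ and, if so, solve the PCKP for arbitrary values.*

*Proof.* We have $\kappa\le1$ if and only if $\{i:H_i\le b\}$ is a feasible packing, and it is then the only maximal one. The count is also clear for $n=1$. Otherwise take $v$ from Procedure 1. A maximal packing is either a maximal packing of the deletion, or the union of $A_v$ with a maximal packing of the contraction. By Lemma 1 and induction, there are at most $(n-1)^{K-1}+(n-1)^{K-2}\le n^{K-1}$ of them.

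Moreover, for $K\ge2$ we have $\kappa\le K$ if and only if the deletion has $\kappa\le K$ and either $H_v>b$ or the contraction has $\kappa\le K-1$. Necessity follows from Lemma 1. Sufficiency follows by considering covers with and without $v$ separately. This recursion tests $\kappa\le K$ in polynomial time, and it lists polynomially many feasible packings that include all maximal ones. Optimizing over the closed subsets of a packing is a maximum closure problem, which is polynomially solvable [18]. □

The closest earlier bound is an inequality of Boros et al. [4]. It bounds the number of maximal packings by $n$ times the number of minimal covers (when there is one), which gives $O(n^{K+1})$. Theorem 8 will show that the exponent $K-1$ is optimal.

### 2.3 Conflict Graphs of Graphic Instances

**Lemma 2.** *In a graphic instance, the complement of $CG$ is chordal, and the maximal stable sets of $CG$ are the maximal feasible packings. There is a tree $T$ whose nodes are these packings such that, for each item $i$, the nodes containing $i$ form a subtree $T_i$. Items $i$ and $j$ conflict if and only if $T_i$ and $T_j$ are disjoint.*

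*Proof.* A set is stable in $CG$ if and only if it is not a cover. So if $S$ is stable, then $A(S)$ is a feasible packing and is also stable. This identifies the maximal stable sets.

Let $v$ be returned by Procedure 1. By Lemma 1, the contraction by $v$ has $\kappa\le1$. Hence $v$ and all items not in conflict with $v$ fit in the knapsack together, and $v$ is simplicial in the complement of $CG$. Deleting $v$ gives a graphic instance with conflict graph $CG-v$. By induction the complement has a perfect elimination ordering, so it is chordal.

The maximal cliques of a chordal graph can be arranged in a tree in which those containing any given vertex form a subtree [11]. Finally, two items are compatible exactly when some maximal packing contains both. □

## 3 Clique-Based Relaxations of Graphic Instances

The strength of $R$ depends on the signs of the values, and we distinguish two cases.

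### 3.1 Case 1: Nonnegative values

**Theorem 2.** *For a graphic instance and $c\ge0$, we have $\max_{x\in R}cx=\max_{x\in P}cx$.*

*Proof.* The complement of a chordal graph is perfect, and the stable set polytope of a perfect graph is described by nonnegativity and clique inequalities [7]. By Lemma 2, every $x\in R$ is therefore a convex combination of characteristic vectors of stable sets of $CG$. Each stable set lies in a feasible packing, whose value is at least as large. □

### 3.2 Case 2: Values of both signs

Enlarging a stable set to a packing may now incur costs. We control these with (6) and a centroid decomposition of $T$. Decompositions of this kind are also used to subcolour chordal graphs [6].

**Theorem 3.** *Consider a graphic instance with $M$ maximal packings, and let $L=\lfloor\log M\rfloor+1$. For each $x\in R$ there is a $z\in conv(P)$ with $x/L\le z\le x$. Consequently $\gamma(R)\le L\le\log n+1$.*

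*Proof.* Give level 1 to a node of $T$ whose removal leaves components with at most $M/2$ nodes. Continue recursively in each component, starting at the next level. At most $L$ levels are used, and the path between two distinct nodes of equal level contains a node of smaller level.

Hence each $T_i$ has a unique node $t(i)$ of smallest level. Put $V_t=\{i:t(i)=t\}$, which is a subset of the packing $t$. Suppose $t(i)\ne t(j)$ have the same level. Then $T_i$ and $T_j$ are disjoint, since otherwise their union would contain the path between these nodes. So $i$ and $j$ conflict. It follows that a set with at most one item from each $V_t$ of a given level is a clique.

Let $\mu_t=\max\{x_i:i\in V_t\}$, where empty maxima are zero, and define
$$z^t=\int_0^{\mu_t}\chi\big(A(\{i\in V_t:x_i\ge\theta\})\big)\,d\theta .$$
This is a nonnegative combination of points of $P$ with total multiplier $\mu_t$. Its coordinates are $z^t_k=\max\{x_i:i\in V_t\cap D_k\}$.

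Let $z^{(\ell)}$ be the sum of the $z^t$ over the nodes of level $\ell$. By (5), the corresponding $\mu_t$ sum to at most 1. Since $0\in P$, we obtain $z^{(\ell)}\in conv(P)$. For any item $k$, the items attaining the maxima $z^t_k$ at level $\ell$ form a clique contained in $D_k$. Thus $z^{(\ell)}_k\le x_k$ by (6). Finally, $z^{(\ell)}_i\ge x_i$ when $t(i)$ has level $\ell$.

The average $z$ of $z^{(1)},\dots,z^{(L)}$ therefore satisfies $x/L\le z\le x$. Hence $(p-q)x\le(Lp-q)z$ for all $p,q\ge0$. Theorem 1 gives $M\le n$. □

Our two lower bounds on the gap use the same family of instances.

**Definition 3.** *Let $\mathcal F$ be a finite set, where each $f\in\mathcal F$ has an integer interval $I_f=[l_f,r_f]\subseteq[N]$ and a set $Y_f\subseteq I_f$. Put $W=N+|\mathcal F|+1$. The associated **interval instance** has capacity $(N+2)W-1$ and the following $3N+|\mathcal F|$ items:*

- *chain items $\lambda_1,\dots,\lambda_N,\rho_1,\dots,\rho_N$ of weight $W$, where $\lambda_j$ requires $\lambda_{j-1}$ and $\rho_j$ requires $\rho_{j-1}$ for $j\ge2$;*
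- *items $y_1,\dots,y_N$ of weight 1;*
- *items $f\in\mathcal F$ of weight 1, where $f$ requires $\lambda_{l_f}$, $\rho_{N+1-r_f}$, and $y_t$ for all $t\in Y_f$.*

A closed set is feasible exactly when it has at most $N+1$ chain items. In particular, $H_i\le b$ for every item. In any cover, an item reaching furthest along the first chain and an item reaching furthest along the second already form a cover. So interval instances are graphic.

A nonempty $\mathcal G\subseteq\mathcal F$ can be packed if and only if $\max_{f\in\mathcal G}l_f\le\min_{f\in\mathcal G}r_f$, that is, if and only if its intervals have a common point. We then call $\mathcal G$ *pierced*. Write $Y(\mathcal G)=\bigcup_{f\in\mathcal G}Y_f$.

**Lemma 3.** *Consider an interval instance, numbers $p_f\ge0$ for $f\in\mathcal F$, a number $\alpha>0$, and positive integers $\beta,k$. Suppose that*

*(a) $p(\mathcal G)\le\alpha|Y(\mathcal G)|$ for every pierced $\mathcal G$, and*

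*(b) for each $Z\subseteq[N]$ with $|Z|\le k$, the set $\mathcal F$ can be partitioned into pierced classes so that each $t\in Z$ lies in $Y(\mathcal G)$ for at most $\beta$ classes $\mathcal G$.*

*Then $\gamma(R_k)\ge p(\mathcal F)/(\alpha\beta N)$.*

*Proof.* Let $\bar x$ equal 1 on $\mathcal F$, $\beta$ on each $y_t$, and $|\mathcal F|(N+1-j)$ on $\lambda_j$ and $\rho_j$.

Fix $Z$ with $|Z|\le k$, and list the packings $A(\mathcal G)$ for the classes in (b). There are at most $|\mathcal F|$ of them. For each $j$, append copies of $A_{\lambda_j}$ until exactly $|\mathcal F|$ listed packings have $\lambda_j$ as their last item of the first chain. Do the same for the second chain. Then append $\beta$ copies of $\{y_t\}$ for each $t\notin Z$.

Let $z^Z$ be the sum of the characteristic vectors in the list. It agrees with $\bar x$ on $\mathcal F$ and on both chains. On $y_t$ it is at most $\beta$ if $t\in Z$, and at least $\beta$ otherwise. Since $0\in P$, there is a $\delta>0$ with $\delta z^Z\in conv(P)$ for all such $Z$.

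Let $\pi x\le\pi_0$ be valid with at most $k$ negative coefficients. Taking $Z=\{t:\pi_{y_t}<0\}$ gives $\pi(\delta\bar x)\le\pi(\delta z^Z)\le\pi_0$. Hence $\delta\bar x\in R_k$.

Now let $1\le\gamma<p(\mathcal F)/(\alpha\beta N)$. Extend $p$ by zeros, and let $q$ equal $\gamma\alpha$ on each $y_t$ and zero elsewhere. By (a), $(\gamma p-q)z\le0$ for all $z\in P$. However, $(p-q)\bar x=p(\mathcal F)-\gamma\alpha\beta N>0$. □

We first show that Theorem 3 is asymptotically sharp, including its leading constant. The counting is in the spirit of Hansel's bound on biclique coverings [13].

**Theorem 4.** *For all large $n$, there is a graphic instance with at most $n$ items for which*
$$\gamma(R)\ge\gamma(R_1)\ge\log n-\log\log n-O(1).$$

*Proof.* Let $h=\lceil\log n\rceil\ge3$ and $N=\lfloor n/(5h)\rfloor$. We assign profits to all intervals of $[N]$, and then round the intervals to reduce their number.

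Define $\varphi(s)=(s+1)\log(s+1)-s$ for $s\ge0$, and $\varphi(-1)=0$. Give each interval with $s\ge1$ points the profit $\varphi(s)-2\varphi(s-1)+\varphi(s-2)$. This equals 1 for $s=1$, and is nonnegative for $s\ge2$ by convexity. Summing twice shows that the subintervals of an interval with $s$ points have total profit $\varphi(s)$.

Let $U=[t-u+1,t+v-1]$ with $u,v\ge1$. The subintervals of $U$ that contain $t$ have total profit
$$
\begin{aligned}
\varphi(u+v-1)-\varphi(u-1)-\varphi(v-1)&=(u+v)\log(u+v)-u\log u-v\log v-1\\
&\le u+v-1=|U|,
\end{aligned}\tag{9}
$$
because the binary entropy function is at most 1.

For an interval $I$, let $\sigma$ be the largest power of two not exceeding $\max\{1,|I|/h\}$. Let $I'$ be the union of the blocks $[(j-1)\sigma+1,j\sigma]$ contained in $I$. Then $I'$ is a nonempty interval, obtained by removing fewer than $|I|/h$ points from each end of $I$. It consists of fewer than $2h$ blocks. Hence there are at most $\sum_\sigma2hN/\sigma\le4hN$ distinct intervals $I'$.

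Let $\mathcal F$ be the set of these intervals, with $I_f=Y_f=f$. Let $p_f$ be the total profit of the intervals $I$ with $I'=f$. The interval instance has at most $3N+4hN\le n$ items, and $p(\mathcal F)=\varphi(N)$.

Suppose all intervals in $\mathcal G\subseteq\mathcal F$ contain $t$. Let $U$ be the union of all $I$ with $I'\in\mathcal G$. By (9), $p(\mathcal G)\le|U|$. The interval $Y(\mathcal G)$ misses fewer than $|U|/h$ points at each end of $U$. So condition (a) of Lemma 3 holds with $\alpha=(1-2/h)^{-1}$.

Condition (b) holds with $k=\beta=1$: for $Z\subseteq\{t\}$, put all intervals containing $t$ in one class and the others in singleton classes. Therefore
$$\gamma(R_1)\ge(1-2/h)\,\varphi(N)/N\ge(1-2/h)(\log N-1)\ge\log N-3.\qquad\square$$

Inequality (6) involves a single predecessor. A natural way to improve on [3] would be to allow several, and the next theorem limits what this can achieve. The construction uses a random graph with edges at many scales, an idea that goes back to Erdős, Graham and Szemerédi [9].

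**Theorem 5.** *For each $\varepsilon\in(0,1)$ there is a $c_\varepsilon>0$ with the following property. For all large $n$, some graphic instance with at most $n$ items has $\gamma(R_k)\ge c_\varepsilon\log n$ for $k=\lfloor n^{1-\varepsilon}\rfloor$.*

*Proof.* Let $N=2^d$ be the largest power of two not exceeding $n/\log n$. Consider the $\lfloor\varepsilon d/2\rfloor$ integers $j$ with $(1-\varepsilon/2)d\le j\le d-1$. For each, divide $[N]$ into consecutive blocks of size $2^{j+1}$, and join the two halves of every block by a uniformly random perfect matching. All matchings are independent.

The result is a simple graph $\Gamma$ with $\frac N2\lfloor\varepsilon d/2\rfloor$ edges. Let $\mathcal F$ be its edge set. For $f=\{l,r\}$ with $l<r$, put $I_f=[l,r]$, $Y_f=\{l,r\}$ and $p_f=1$. For large $n$, the interval instance has at most $n$ items. We verify the two conditions of Lemma 3.

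1. **Condition (a) holds with $\alpha=1$.** If $t\in I_f$, then $f$ belongs to the matching of a block containing $t$. Charge $f$ to its endpoint in the half of that block not containing $t$. These halves are disjoint for different $j$, so distinct edges are charged to distinct points.

2. **Condition (b) holds with $\beta=2\Delta$, where $\Delta=\lceil8/\varepsilon\rceil$, for some outcome of $\Gamma$.** Put $S=N^{1-\varepsilon/2}$. Every half-block has at least $S$ points, and $k/S\le N^{-\varepsilon/4}$ for large $n$. Within a set of at most $k$ points, a matching has at most $k/2\le S/2$ edges. Hence any $m$ prescribed pairs in such a set are all edges with probability at most $(2/S)^m$. The probability that some set of $s$ points, $1\le s\le k$, spans at least $\Delta s$ edges is thus at most
$$\sum_{s=1}^kN^s\binom{\binom s2}{\Delta s}\Big(\frac2S\Big)^{\Delta s}\le\sum_{s=1}^k\Big[N\Big(\frac{es}{\Delta S}\Big)^{\Delta}\Big]^s\le\sum_{s\ge1}N^{-s}<1 .$$
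Fix a graph $\Gamma$ with no such set, and let $|Z|\le k$. Every nonempty subgraph of $\Gamma[Z]$ has a vertex of degree less than $2\Delta$. Removing such vertices in turn gives an orientation of $\Gamma[Z]$ with all out-degrees less than $2\Delta$. Orient edges with exactly one end in $Z$ towards that end, and all remaining edges arbitrarily. Group the edges by their heads. Each class is pierced by its head. A point $t\in Z$ lies in $Y(\mathcal G)$ for at most its own class and $2\Delta-1$ others.

Lemma 3 now gives $\gamma(R_k)\ge\lfloor\varepsilon d/2\rfloor/(4\Delta)$, and $d=(1-o(1))\log n$. □

The facets missing from $R$ can also be numerically complicated. We use the following consequence of work of Alon and Vũ [1], given by Ziegler [24, Corollary 26]. There are full-dimensional 0/1-polytopes in $\mathbb R^d$ with a facet whose normal, scaled to have coprime integer entries, has an entry of absolute value $d^{(1/2-o(1))d}$. Our passage from coefficients to rank follows Bogart et al. [2].

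**Theorem 6.** *There are graphic instances with $n=3d+1$ items and weights $O(n^2)$ for which $conv(P)$ has a facet whose integer normals all have an entry of absolute value at least $n^{(1/6-o(1))n}$, as $d\to\infty$. For these instances, $R$ has Chvátal rank at least $(1/6-o(1))n$.*

*Proof.* Let $\pi x=\pi_0$ be the hyperplane of the facet just described. After complementing variables, we may assume $\pi\ge0$. The hyperplane contains $d$ affinely independent 0/1 vectors. If $\pi_0=0$, they all vanish on the support of $\pi$, which would force $\pi$ to be a unit vector. So $\pi_0>0$, and these vectors are linearly independent. Let $X_1,\dots,X_d\subseteq[d]$ be their supports.

Put $W=d+2$ and $b=(d+2)W-1$. Take the following items:

- $y$, of weight 1, and $\ell_1,\dots,\ell_d$, of weight $W$;
- $u_1,\dots,u_d$, of weight 1, where $u_k$ requires $y$ and $\ell_k$;
- $t_1,\dots,t_d$, where $t_i$ has weight $(d+1-|X_i|)W$ and requires $\ell_k$ for all $k\in X_i$.

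All items other than the $t_i$ fit together. Since $H_{t_i}=(d+1)W$, packing $t_i$ leaves room for all items of weight 1, but for no further item of weight at least $W$. Hence every cover contains some $t_i$ and an item in conflict with it, and the instance is graphic.

Let $F$ be the face of $conv(P)$ on which $\sum_ix_{t_i}=1$. The inequality $\sum_k\pi_kx_{u_k}\le\pi_0x_y$ is valid on $F$, so it defines a face $G$ of $conv(P)$ contained in $F$. For every $i$, this face contains the characteristic vectors of
$$A_{t_i}\qquad\text{and}\qquad A_{t_i}\cup\{y\}\cup\{u_k:k\in X_i\}.$$
It does not contain that of $A_{t_1}\cup\{y\}$. Some facet $\sigma x\le\sigma_0$ of $conv(P)$ therefore contains $G$ but not this last point. Comparing these points gives $\sigma_y<0$ and $\sum_{k\in X_i}\sigma_{u_k}=-\sigma_y$ for all $i$.

By linear independence, $(\sigma_{u_k})_k$ is a positive multiple of $\pi$. If $\sigma$ is integral, the multiple is an integer. Thus $\|\sigma\|_\infty\ge\|\pi\|_\infty=n^{(1/6-o(1))n}$.

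For the rank, consider a polytope given by an integer system whose left-hand coefficients have absolute value at most $U$. By LP duality and Carathéodory's theorem, its Chvátal closure is obtained by adding cuts with at most $n$ nonzero multipliers, all in $[0,1)$. The closure thus has such a description with bound $nU$. For $R$ we can take $U=O(n^2)$, and every description of the full-dimensional polytope $conv(P)$ contains a positive multiple of $\sigma$. The rank bound follows. □

## 4 Cover-Based Relaxations for Larger Minimal Covers

### 4.1 $K$-MIC Inequalities

In the terminology of [3], a set $C$ with $|C|\ge K$ is a *$K$-cover* if all its $K$-element subsets are covers. It is a *$K$-MIC* if they are all minimal covers. The 2-MICs are the cliques of $CG$ with at least two items. Lifting a $K$-MIC inequality on predecessors, as is done for covers in [17, 21], gives a valid inequality of the form
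$$\sum_{i\in C}x_i+\sum_{i\in A(C)\setminus C}\alpha_i(1-x_i)\le K-1.\tag{10}$$

One might hope that these inequalities extend Theorem 2, at least approximately, to $\kappa=3$. They do not.

**Theorem 7.** *For infinitely many $n$, there is an instance with $\kappa\le3$ and values in $\{0,1\}$ with the following property. After all valid inequalities (10), for all $K$ and all $K$-MICs, are added to $R$, the LP optimum still exceeds the integer optimum by a factor $\Omega(n/(\log n\log\log n))$.*

*Proof.* Let $V=\mathbb F_2^r$ and $m=2^r$. Green [12, Theorem 9] showed that a random Cayley graph on $V$ has clique number $O(r\log r)$ with probability tending to 1. Applying this to the graph and to its complement gives a set $Z\subseteq V\setminus\{0\}$ and an integer $s=O(r\log r)$, $s\le m$, such that the graph joining $v,v'$ when $v+v'\in Z$ has no clique or stable set larger than $s$.

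For $u\in V$, put $w_u=2m-\sum_{z\in Z}(-1)^{u\cdot z}>0$. Orthogonality of characters gives $\sum_uw_u=2m^2$ and, for $z\ne0$,
$$\sum_{u:\,u\cdot z=1}w_u=\begin{cases}m^2+m/2&\text{if }z\in Z,\\ m^2&\text{otherwise.}\end{cases}\tag{11}$$

The instance has the following $n=3m+1$ items:

- *base items* $(u,\sigma)\in V\times\mathbb F_2$, of weight $w_u$;
- *top items* $v\in V$, of weight $5m^2$, where $v$ requires $(u,u\cdot v)$ for every $u$;
- a root $o$, required by all other items, whose weight is twice their total weight.

Let $b=a_o+13m^2$. Top items have value 1, and all others have value 0.

A closed set with at most one top item weighs at most $a_o+9m^2$, so it is feasible. By (11), two top items conflict if their sum lies in $Z$, and otherwise they fill the knapsack exactly. Hence $\kappa\le3$, and the integer optimum is at most 2. Only $K=2$ and $K=3$ can occur in (10). The top items of a 2-MIC pairwise conflict, and those of a 3-MIC are pairwise compatible. So every $K$-MIC has at most $s$ top items.

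Let $\bar x$ equal $1/2$ on the root, $1/4$ on base items, and $1/(4s)$ on top items. It satisfies (2) by the choice of $a_o$. For any set $S$ of $s$ top items, the point
$$z^S=\frac1{4s}\sum_{v\in S}\Big[\chi(A_v)+\chi\big(\{o\}\cup\{(u,u\cdot v+1):u\in V\}\big)\Big]$$
lies in $conv(P)$. It agrees with $\bar x$ except on the top items outside $S$, where it is zero. Therefore $\bar x$ satisfies every valid inequality with positive coefficients on at most $s$ top items. Since top items have no successors, this includes (10), as well as the bounds, (3), (5) and (6). The value of $\bar x$ is $m/(4s)$. □

The 3-cover inequality on the set of all top items removes this gap. The example thus shows the cost of requiring minimality in the definition of a $K$-MIC. It makes no claim about lifting on items outside $A(C)$.

### 4.2 Comparison with Arbitrary Linear Programs

We now allow any inequalities and any additional variables. Call a linear system *exact for nonnegative values* if its projection onto $x$ contains $P$ and has the same optimum as $P$ for every $c\ge0$. Its *size* is the number of inequalities, with equations not counted.

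The lower bound below uses Yannakakis's factorization argument [23] and a variant of a matrix of Kwan, Sauermann and Zhao [16], which we analyse by the Frankl–Wilson polynomial method [10]. The new step is to realize this matrix in a PCKP with few items and small minimal covers.

**Theorem 8.** *Fix $K\ge2$. Every instance with $\kappa\le K$ has a linear system of size at most $n^{K-1}+2n$ that is exact for nonnegative values. For infinitely many $n$, there is an instance with $\kappa\le K$ for which every such system has size at least $n^{K-1-o(1)}$.*

*Proof.* For the upper bound, introduce a variable $\lambda_S\ge0$ for each maximal packing $S$, and impose $\sum_S\lambda_S=1$ and $0\le x\le\sum_S\lambda_S\chi(S)$. The size bound follows from Theorem 1.

For the lower bound, let $s$ be large and $r=(K-1)s$. Divide $[r]$ into $K-1$ blocks of size $s$. Choose a prime $p$ with $\sqrt r\le p\le2\sqrt r$, and put
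$$f(t)=\prod_{j=1}^{\lfloor r/p\rfloor}(t-jp)^2 .$$
This polynomial has degree $\Delta\le2\sqrt r$. Let $\theta_j=K^{K+1}+K^j$ for $j\in[K-1]$, and let $\theta=\sum_j\theta_j$.

1. **The instance.** There are three kinds of items.
   - A *literal* assigns 0 or 1 to one coordinate in $[r]$.
   - A *pattern* assigns values to $\Delta$ coordinates, and requires the corresponding literals.
   - A *selector* of type $j$ assigns values to all coordinates of block $j$, and requires the corresponding literals.

   We include all of them. Let $W-1\le(2r)^\Delta$ be the number of patterns. Patterns have weight 1, literals have weight $W$, and selectors of type $j$ have weight $(2r+1)W\theta_j$. The capacity is $b=(2r+1)W\theta+(r+1)W-1$. For large $s$ we have $2^s\le n\le K2^s$.

2. **Its covers.** The *load* of a closed set is the sum of the $\theta_j$ over its selectors. All literals and patterns together weigh less than $(2r+1)W$. So a closed set is feasible if its load is below $\theta$, and infeasible if its load is above $\theta$.

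   Any $K$ selectors have load above $\theta$. By uniqueness of base-$K$ expansions, the load equals $\theta$ only when there is exactly one selector of each type. Such a set is feasible if and only if it contains no literal beyond the $r$ that its selectors require. In particular, every item can be packed.

   A cover therefore contains either at most $K$ selectors with load above $\theta$, or $K-1$ selectors with load $\theta$ and an item that brings in an extra literal. Thus $\kappa\le K$.

3. **The objectives.** For $z\in\{0,1\}^r$, let $S_z$ be the feasible packing of all items that agree with $z$. Fix $w\in\{0,1\}^r$, and let $\mathrm{dist}$ denote Hamming distance. The function $z\mapsto-f(\mathrm{dist}(w,z))$ has degree at most $\Delta$, so it is a sum of functions that each depend on a set of $\Delta$ coordinates. After adding constants to these functions, we obtain nonnegative values for the patterns whose total on $S_z$ is $C_w-f(\mathrm{dist}(w,z))$, where $C_w$ does not depend on $z$.

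   Give literals value 0, and selectors of type $j$ value $\Lambda\theta_j$, where $\Lambda$ exceeds the total value of all patterns. An optimal packing then has load $\theta$, and so lies in some $S_z$. Since $f\ge0$ and $f(p)=0$, the optimum is $\Lambda\theta+C_w$. The packing $S_z$ falls short of it by exactly $f(\mathrm{dist}(w,z))$.

4. **The count.** Take an exact system of size $g$. For each $z$, fix a solution that projects to $\chi(S_z)$, and let $\sigma_1(z),\dots,\sigma_g(z)\ge0$ be its slacks. LP duality gives multipliers $\mu_i(w)\ge0$ with
$$f(\mathrm{dist}(w,z))=\sum_{i=1}^g\mu_i(w)\sigma_i(z)\qquad\text{for all }w,z .$$
Since $f(0)>0$, the sets $F_i=\{z:\mu_i(z)\sigma_i(z)>0\}$ cover $\{0,1\}^r$. For distinct $w,z\in F_i$ we have $f(\mathrm{dist}(w,z))>0$, so $p$ does not divide $\mathrm{dist}(w,z)$.

   Over $\mathbb F_p$, the functions $z\mapsto1-\mathrm{dist}(w,z)^{p-1}$, for $w\in F_i$, therefore restrict to distinct unit vectors on $F_i$. They are linearly independent and have degree at most $p-1$. Hence $|F_i|\le(r+1)^{p-1}$.

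It follows that $g\ge2^r/(r+1)^{2\sqrt r}=n^{K-1-o(1)}$. □

## 5 Application to a Small PCKP Example

The difference between the two cases of Section 3 already appears with five items. Consider the instance in Table 2, with capacity $b=5$.

| Item | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Weight | 1 | 1 | 2 | 2 | 1 |
| Requires | none | none | 1 | 2 | 1, 2 |

Table 2: A graphic instance with $R\ne conv(P)$

The only minimal cover is $\{3,4\}$, so the instance is graphic. By Theorem 2, the inequality $x_3+x_4\le1$ closes the LP gap for every $c\ge0$.

Now take $c=(-1,-1,1,1,1)$. Every feasible packing satisfies $x_3+x_4+x_5\le x_1+x_2$, so the integer optimum is 0. The point $x=(\frac12,\dots,\frac12)$ lies in $R$ and has value $\frac12$. It has profit $\frac32$ and cost 1, whereas no packing has more profit than cost. Hence $\gamma(R)\ge\frac32$.

The maximal packings are $\{1,2,3,5\}$ and $\{1,2,4,5\}$. If the first has level 1, the proof of Theorem 3 gives $z^{(1)}=\frac12\chi(\{1,2,3,5\})$ and $z^{(2)}=\frac12\chi(\{2,4\})$. Their average lies between $x/2$ and $x$.

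The inequality missing here has two negative coefficients. Theorem 5 shows that, for graphic instances in general, no fixed number of negative coefficients gives a bounded gap.

## 6 Conclusions and Future Work

The general PCKP is NP-hard [14], and graphic instances are the case in which its conflict graph loses no information about feasibility. For these instances we have determined the strength of the clique approach of [3]. It is exact for nonnegative values, and its worst-case profit-to-cost gap is $(1+o(1))\log_2n$. Reducing that gap to $o(\log n)$ by cuts in the original variables requires inequalities with $n^{1-o(1)}$ negative coefficients. A complete description can require coefficients $n^{\Omega(n)}$. For minimal covers of at most $K$ items, with $K$ fixed, the optimal size exponent of a linear program that is exact for nonnegative values is $K-1$.

Three questions remain open. The first is whether the $\log\log n$ term in Theorem 4 can be removed. The second is how the worst-case value of $\gamma(R_k)$ depends on $k$ more precisely. The third is whether the $K$-cover inequalities, taken for all $K$ and without the minimality requirement, give a gap for nonnegative values that is bounded by a function of $\kappa$ alone.

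## References

[1] Alon, N., Vũ, V.H.: Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. J. Combin. Theory Ser. A **79**, 133-160 (1997)

[2] Bogart, T., Raymond, A., Thomas, R.R.: Small Chvátal rank. Math. Program. **124**, 45-68 (2010)

[3] Boland, N., Fricke, C., Froyland, G., Sotirov, R.: Clique-based facets for the precedence constrained knapsack problem. Preprint (2005). Revised version, with A. Bley, in Math. Program. **133**, 481-511 (2012)

[4] Boros, E., Gurvich, V., Khachiyan, L., Makino, K.: Dual-bounded generating problems: weighted transversals of a hypergraph. Discrete Appl. Math. **142**, 1-15 (2004)

[5] Boyd, E.A.: Polyhedral results for the precedence-constrained knapsack problem. Discrete Appl. Math. **41**, 185-201 (1993)

[6] Broersma, H., Fomin, F.V., Nešetřil, J., Woeginger, G.J.: More about subcolorings. Computing **69**, 187-203 (2002)

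[7] Chvátal, V.: On certain polytopes associated with graphs. J. Combin. Theory Ser. B **18**, 138-154 (1975)

[8] Chvátal, V., Hammer, P.L.: Aggregation of inequalities in integer programming. Ann. Discrete Math. **1**, 145-162 (1977)

[9] Erdős, P., Graham, R.L., Szemerédi, E.: On sparse graphs with dense long paths. Comput. Math. Appl. **1**, 365-369 (1975)

[10] Frankl, P., Wilson, R.M.: Intersection theorems with geometric consequences. Combinatorica **1**, 357-368 (1981)

[11] Gavril, F.: The intersection graphs of subtrees in trees are exactly the chordal graphs. J. Combin. Theory Ser. B **16**, 47-56 (1974)

[12] Green, B.: Counting sets with small sumset, and the clique number of random Cayley graphs. Combinatorica **25**, 307-326 (2005). Theorem numbering as in arXiv:math/0304183

[13] Hansel, G.: Nombre minimal de contacts de fermeture nécessaires pour réaliser une fonction booléenne symétrique de $n$ variables. C. R. Acad. Sci. Paris **258**, 6037-6040 (1964)

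[14] Johnson, D.S., Niemi, K.A.: On knapsacks, partitions, and a new dynamic programming technique for trees. Math. Oper. Res. **8**, 1-14 (1983)

[15] Johnson, E.L., Padberg, M.W.: Degree-two inequalities, clique facets, and biperfect graphs. Ann. Discrete Math. **16**, 169-187 (1982)

[16] Kwan, M., Sauermann, L., Zhao, Y.: Extension complexity of low-dimensional polytopes. Trans. Amer. Math. Soc. **375**, 4209-4250 (2022)

[17] Park, K., Park, S.: Lifting cover inequalities for the precedence-constrained knapsack problem. Discrete Appl. Math. **72**, 219-241 (1997)

[18] Picard, J.-C.: Maximal closure of a graph and applications to combinatorial problems. Management Sci. **22**, 1268-1272 (1976)

[19] Sewell, E.C.: Binary integer programs with two variables per inequality. Math. Program. **75**, 467-476 (1996)

[20] Sviridenko, M., Vondrák, J., Ward, J.: Optimal approximation for submodular and supermodular optimization with bounded curvature. Math. Oper. Res. **42**, 1197-1218 (2017)

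[21] Van de Leensel, R.L.M.J., van Hoesel, C.P.M., van de Klundert, J.J.: Lifting valid inequalities for the precedence constrained knapsack problem. Math. Program. **86**, 161-185 (1999)

[22] Wolsey, L.A.: Faces for a linear inequality in 0-1 variables. Math. Program. **8**, 165-178 (1975)

[23] Yannakakis, M.: Expressing combinatorial optimization problems by linear programs. J. Comput. System Sci. **43**, 441-466 (1991)

[24] Ziegler, G.M.: Lectures on 0/1-polytopes. In: Polytopes: Combinatorics and Computation, DMV Sem. **29**, 1-41, Birkhäuser, Basel (2000)
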